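# Exact Non-Dogmatism for Logical Inductors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logical inductor over a consistent, computably enumerable theory $\Gamma$ converges to a probability measure $\mathbb P_\infty$ on worlds. Garrabrant et al. (2016) proved that $\mathbb P_\infty$ gives positive probability to every consistent enumerable extension of $\Gamma$, obeys an Occam bound, and dominates the universal semimeasure $M$. We determine how far these guarantees can be improved, for every logical inductor.

(1) An arbitrary consistent extension of $\Gamma$ has positive probability if and only if there is a bound on how many bits all of its models, used as oracles, save in describing one common string. The least such bound is the negative logarithm of the probability, up to a logarithmic error.

Suppose also that the language has a computable sequence of sentences whose truth values $\Gamma$ leaves completely free. (2) Each of the three guarantees holds relative to an oracle exactly when that oracle is $K$-trivial. (3) For computable nondecreasing $g:\mathbb N\to\mathbb N^+$, the bound $\mathbb P_\infty(\sigma)=O(g(|\sigma|)M(\sigma))$ holds exactly when $\sum_n 1/g(n)<\infty$. When the series diverges, the bound already fails along the digits of Chaitin's $\Omega$.

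## 1 Introduction

Take a program, and for each input on which it runs forever, write down the sentence saying so. Every sentence on this list is true, although Peano arithmetic may be unable to prove many of them. Should a reasoner who accepts $\mathsf{PA}$ allow that the whole list might be correct?

The logical inductors of Garrabrant, Benson-Tilsen, Critch, Soares, and Taylor (2016) make this question precise. A logical inductor posts daily prices for sentences, and no polynomial-time trader with bounded risk can reach unbounded plausible wealth at those prices. The prices converge to a probability measure $\mathbb P_\infty$. Garrabrant et al. showed that $\mathbb P_\infty$ never dismisses a consistent theory whose axioms can be enumerated. Our list usually cannot be enumerated, so their theorem does not settle the question.

One might expect the answer to depend on the inductor. The criterion forces some hypotheses to be taken seriously, and a designer might seem free to favor others as well. We show that there is no such freedom. Traders who buy force probability onto certain theories, and traders who sell force it off all the rest. The boundary has a description in terms of Kolmogorov complexity that does not mention the market.

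For the list above, the answer is yes exactly when the program's halting set is *$K$-trivial*, meaning that its initial segments are no harder to describe than their lengths. Some undecidable halting sets have this property. The halting set of a universal program does not.

### 1.1 Desiderata for Limiting Beliefs

We examine three ways of asking more from $\mathbb P_\infty$.

**Desideratum 1** (Non-Dogmatism Beyond Enumeration). *A reasoner should give positive probability to consistent theories even when their axioms cannot be listed.* (Discussed in Sections 3.2 and 4.2.)

No measure can do this for all theories, since there may be uncountably many incompatible ones. We identify the theories for which a logical inductor does it.

**Desideratum 2** (Openness to the Truth About Halting). *A reasoner should give positive probability to all the true non-halting claims about a program at once.* (Discussed in Section 4.3.)

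This is a weakening of Gaifman inductivity, which asks for probability 1.

**Desideratum 3** (Outpredicting Solomonoff). *On some data, a reasoner should predict substantially better than the universal semimeasure.* (Discussed in Section 4.4.)

The advantage of a logical inductor was known to be unbounded. We show that the largest advantage on $n$ bits is about $\log n$ bits of logarithmic loss, and that it is attained infinitely often on a Martin-Löf random sequence.

### 1.2 Related Work

The closest results are Uniform Non-Dogmatism, Occam Bounds, Domination, and Strict Domination (Garrabrant et al. 2016, Theorems 4.6.3–4.6.6). The first of these properties goes back to Demski (2012). Our buying trader is a variant of the budgeted buyers in their Appendix G. We know of no earlier characterization of the theories with positive limiting probability, and no earlier sharp comparison of $\mathbb P_\infty$ with $M$.

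Sawin and Demski (2013) found obstacles to combining Gaifman inductivity with computable approximability, and Mercier, Lopez-Wild, and Spiegel (2026) prove related limits on definable priors over arithmetic. Eisenstat (2016) showed that limits of logical inductors are dense among coherent beliefs under pointwise convergence. The rigidity we find concerns infinitely many sentences at once, so it is compatible with that result.

From algorithmic randomness we use the theorem of Nies (2005), obtained with Hirschfeldt, that $K$-triviality equals lowness for $K$. Our Theorem 4.1.1 is modeled on the conservation inequalities of Levin (1984). Part of Theorem 4.2.1 parallels the theorem of de Leeuw et al. (1956) that a sequence computed from coin tosses with positive probability is computable, and its effective analogue by Hirschfeldt, Nies, and Stephan (2007). Nies and Stephan (2019) connect $K$-triviality with atoms for a different class of measures. Levin's neutral measures also come from a fixed-point argument, but they always have a Martin-Löf random atom (Day and Miller 2013), which $\mathbb P_\infty$ never does.

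Weights whose sum is bounded along every path appear in the stopping time complexity of Vovk and Pavlovic (2017). Andreev, Posobin, and Shen (2017) relate the plain version of that complexity to a maximum over oracles, by a compactness argument that we also use. The recursion in Section 6.5 is patterned on survival estimates for percolation on trees (Lyons 1992). Section 6.6 uses the diagonal method of Putnam (1963).

### 1.3 Overview

Section 2 fixes notation. Section 3 defines the information in a theory and states the main result. Section 4 states the remaining properties. Section 5 constructs the two traders on which everything rests, and Section 6 proves the theorems. Section 7 discusses finite times and open questions.

## 2 Notation

**Worlds.** We work in a propositional language with a computable enumeration of its prime sentences. First-order theories are treated as in Garrabrant et al. (2016, Section 2). A *world* $\mathbb W$ here always means a propositionally consistent truth assignment. We identify it with its sequence of values on the primes, so it can serve as an oracle. For a set $\Theta$ of sentences, $\mathcal{PC}(\Theta)$ is the set of worlds satisfying $\Theta$.

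Fix a consistent, computably enumerable (c.e.) theory $\Gamma$. Fix also a computable increasing sequence of finite sets $D_n$ with $\bigcap_n\mathcal{PC}(D_n)=\mathcal{PC}(\Gamma)$.

**Logical inductors.** A market is a computable sequence $\overline{\mathbb P}$ of functions $\mathbb P_n$ from sentences to $\mathbb Q\cap[0,1]$. On day $n$, a trader buys or sells shares in finitely many sentences at the prices $\mathbb P_n$. A share of $\phi$ is worth $\mathbb W(\phi)$ in $\mathbb W$.

The quantities traded are expressions in the prices up to day $n$. These expressions may use rational constants, addition, multiplication, maximum, and shared subexpressions. A trader is *efficient* if it writes them in time polynomial in $n$. It *exploits* the market if its net worths, over all days $n$ and all $\mathbb W\in\mathcal{PC}(D_n)$, are bounded below and unbounded above.

Throughout, $\overline{\mathbb P}$ is an arbitrary *logical inductor*, that is, a market that no efficient trader exploits. By Theorems 4.1.1 and 4.1.2 of Garrabrant et al. (2016), the limits $\mathbb P_\infty(\phi)=\lim_n\mathbb P_n(\phi)$ exist and define a Borel probability measure on $\mathcal{PC}(\Gamma)$.

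**Free bits.** A computable sequence of sentences $b_1,b_2,\ldots$ is a sequence of *free bits* if every assignment of truth values to them is consistent with $\Gamma$. Fresh propositional symbols are the standard example. When free bits are fixed, a string $\sigma$ also denotes the sentence saying that they begin with $\sigma$. Distinct strings give distinct sentences. We write $A_{\le n}$ for the first $n$ bits of a sequence $A$, and $\preceq$ for the prefix order.

**Complexity.** Logarithms are binary. Finite objects are coded as strings. We write $K^X$ for prefix complexity with oracle $X$, defined by one universal oracle machine, and $M^X$ for the universal continuous semimeasure relative to $X$. The empty oracle is omitted. Constants may depend on the market and on these fixed choices.

We use the following standard facts (Nies 2009; Downey and Hirschfeldt 2010).

- **Kraft's inequality.** $\sum_y2^{-K^X(y)}\le1$ for every $X$.
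- **The coding theorem.** Suppose a single machine approximates $u^X(y)\ge0$ from below, and let $b$ be a constant. Then $K^X(y)\le-\log u^X(y)+O(1)$, uniformly over all $y$ and all $X$ with $\sum_yu^X(y)\le b$.
- **Semimeasures.** Both $2^{-|\sigma|}$ and $2^{-K(\sigma)}$ are $O(M(\sigma))$. Also, $\inf_nM^X(A_{\le n})>0$ if and only if $X$ computes $A$.
- **Triviality.** $A$ is *$K$-trivial* if $K(A_{\le n})\le K(n)+O(1)$. It is *low for $K$* if $K(y)\le K^A(y)+O(1)$. These properties are equivalent (Nies 2005). There are noncomputable c.e. $K$-trivial sets, and no $K$-trivial set computes the halting problem.
- **Chaitin's $\Omega$.** A string $\sigma$ is *left of* $A$ if it lexicographically precedes $A_{\le|\sigma|}$, and *right of* $A$ if it follows it. $A$ is *left-c.e.* if the strings left of it form a c.e. set. The binary expansion of $\Omega$ is left-c.e. and Martin-Löf random. In particular, $M(\Omega_{\le n})=O(2^{-n})$.

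## 3 The Information in a Theory

### 3.1 Shared Savings

By a *theory* we mean any set $\Theta$ of sentences, with no effectiveness assumption. Its *models* are the worlds in $\mathcal{PC}(\Gamma\cup\Theta)$, and it is *consistent* if it has one. Let $\mathbb P_\infty(\Theta)$ be the measure of its set of models. This equals the infimum of $\mathbb P_\infty(\phi)$ over finite conjunctions $\phi$ from $\Theta$. Write
$$\ell(\Theta):=-\log\mathbb P_\infty(\Theta).$$

Access to a world $\mathbb W$ saves $K(y)-K^{\mathbb W}(y)$ bits in describing $y$. We credit a theory only with savings that all its models share.

**Definition 3.1.1** (Information in a Theory). For a consistent theory $\Theta$, let
$$I(\Theta):=\sup_y\ \min_{\mathbb W\in\mathcal{PC}(\Gamma\cup\Theta)}\bigl(K(y)-K^{\mathbb W}(y)\bigr).$$

The order of the quantifiers matters. Each completion of $\mathsf{PA}$ achieves unbounded savings, but the strings on which it does so depend on the completion.

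### 3.2 Main Result

> **Theorem 3.2.1** (Exact Non-Dogmatism). A consistent theory $\Theta$ has $\mathbb P_\infty(\Theta)>0$ if and only if $I(\Theta)<\infty$. Moreover, there is a constant $c$, independent of $\Theta$, such that whenever these conditions hold,
> $$\ell(\Theta)-c\ \le\ I(\Theta)\ \le\ \ell(\Theta)+K(\lfloor\ell(\Theta)\rfloor)+c.$$

(Proof in: 6.1.)

Informally, a theory is improbable to the extent that it is guaranteed to reveal something specific. Having many axioms, or axioms that are hard to list, carries no separate penalty. The error term is at most $(1+o(1))\log\ell(\Theta)$, and it cannot be reduced to first order.

**Proposition 3.2.2** (Necessity of the Error Term). Suppose there are free bits. Then there are consistent one-sentence theories $\Theta_r$, for $r\ge1$, with
$$\ell(\Theta_r)=O(2^r)\qquad\text{and}\qquad I(\Theta_r)\ge\ell(\Theta_r)+r-2\log r-O(1).$$

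(Proof in: 6.6.)

## 4 Properties of the Limit

### 4.1 Conservation

A world drawn from $\mathbb P_\infty$ is unlikely to help much with any string named in advance.

**Theorem 4.1.1** (Conservation of Information). There is a constant $c$ such that for all $y$ and all $k\in\mathbb N$,
$$\mathbb P_\infty\{\mathbb W: K(y)-K^{\mathbb W}(y)>k+K(k)+c\}\le2^{-k}.$$

(Proof in: 6.1.)

Such inequalities are familiar for computable measures. They fail for general limit-computable measures, as a point mass at $\Omega$ shows. Here inexploitability takes the place of computability.

### 4.2 Oracles

Each non-dogmatism theorem of Garrabrant et al. becomes stronger if the hypotheses it protects may consult an oracle. All three stop being true at the same place.

**Theorem 4.2.1** (Relativized Non-Dogmatism). Suppose there are free bits. For any infinite bit sequence $A$, the following are equivalent.

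1. $A$ is $K$-trivial.
2. Every consistent theory that is c.e. in $A$ has positive probability.
3. For some $C>0$, every sentence $\phi$ consistent with $\Gamma$ has $\mathbb P_\infty(\phi)\ge C2^{-K^A(\phi)}$.
4. For some $C>0$, every string $\sigma$ has $\mathbb P_\infty(\sigma)\ge CM^A(\sigma)$.
5. $\inf_n\mathbb P_\infty(A_{\le n})>0$.
6. The set of worlds that compute $A$ has positive probability.

The implications $1\Rightarrow2$ and $6\Rightarrow1$ do not need free bits.

(Proof in: 6.2.)

Condition 5 says that $\mathbb P_\infty$ predicts $A$ with finite total logarithmic loss. The universal semimeasure does this only for computable sequences. Every logical inductor therefore learns some noncomputable sequences in the limit, and none learns a sequence that is not $K$-trivial.

### 4.3 Halting and Complete Theories

For a Turing machine $q$, let $H_q$ be the set of inputs on which it halts, and let
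$$\Theta_q:=\{\,\neg\text{“$q$ halts on $y$”}: y\notin H_q\,\}.$$

**Corollary 4.3.1** (True Non-Halting Claims). If $\Gamma=\mathsf{PA}$, then $\mathbb P_\infty(\Theta_q)>0$ if and only if $H_q$ is $K$-trivial.

(Proof in: 6.3.)

When $H_q$ is $K$-trivial and undecidable, no consistent c.e. extension of $\mathsf{PA}$ proves all of $\Theta_q$, since it would enumerate the complement of $H_q$. The inductor gives $\Theta_q$ positive probability anyway. Taking $q$ universal shows that the true $\Pi_1$ sentences together get probability zero.

**Corollary 4.3.2** (Complete Theories). A world in $\mathcal{PC}(\Gamma)$ has positive probability if and only if it is $K$-trivial. If $\Gamma$ extends $\mathsf{PA}$, no single world has positive probability.

(Proof in: 6.3.)

### 4.4 The Advantage over Solomonoff Induction

Fix free bits for this subsection. The next two theorems make Strict Domination quantitative.

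**Theorem 4.4.1** (Compression of Left-C.E. Sequences). Let $A$ be left-c.e., and let $g:\mathbb N\to\mathbb N^+$ be computable with $\sum_n1/g(n)=\infty$. Then
$$\limsup_{n\to\infty}\frac{2^n\,\mathbb P_\infty(A_{\le n})}{g(n)}=\infty.$$

(Proof in: 6.5.)

**Theorem 4.4.2** (Sharp Domination). For computable nondecreasing $g:\mathbb N\to\mathbb N^+$, the following are equivalent.

1. $\sum_n1/g(n)<\infty$.
2. $\mathbb P_\infty(\sigma)=O\bigl(g(|\sigma|)\,M(\sigma)\bigr)$ over all strings $\sigma$.
3. $\mathbb P_\infty(\Omega_{\le n})=O\bigl(g(n)\,2^{-n}\bigr)$.

(Proof in: 6.4.)

For example, the ratio $\mathbb P_\infty/M$ is $O(n\log^2n)$ on all strings of length $n\ge2$, and it exceeds $n\log n$ on infinitely many prefixes of $\Omega$. The universal semimeasure gains only a bounded amount over a fair coin on $\Omega$. Every logical inductor gains about $\log n$ bits there infinitely often.

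## 5 Construction

Both of our traders execute *limit orders*: standing instructions to trade a fixed number of shares when a price becomes acceptable. Prices converge, so an opportunity present in the limit is still available to a trader who arrives late. This lets polynomial-time traders act on arbitrarily slow enumerations.

### 5.1 Executing an Order Book

**Definition 5.1.1** (Order Book). An *order book* is a c.e. set $O$ with a computable assignment, to each $o\in O$, of a positive rational *size* $a_o$, a positive rational *limit* $p_o$, and a sequence of sentences $\phi_{o,1},\phi_{o,2},\ldots$.

Fix a machine that prints each tuple $(o,a_o,p_o,\phi_{o,s})$ infinitely often. If it finishes printing a tuple at step $n$, assign day $n$ to that tuple, and call its order $o_n$ and its sentence $\psi_n$. On other days there is no trade.

Write $[x]:=\max(0,\min(1,x))$. On an assigned day, define
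$$r_n:=\left[2-\frac{\mathbb P_n(\psi_n)}{p_{o_n}}\right]\ \text{ for the buyer},\qquad r_n:=\left[\frac{2\,\mathbb P_n(\psi_n)}{p_{o_n}}-1\right]\ \text{ for the seller},$$
and in either case
$$f_n:=r_n\cdot\Bigl(1-\sum_{i<n,\ o_i=o_n}f_i\Bigr).$$
On day $n$ the buyer buys, or the seller sells, $a_{o_n}f_n$ shares of $\psi_n$.

These traders are efficient. Running the printing machine for $n$ steps recovers all assignments up to day $n$. The equations for $f_1,\ldots,f_n$ then form an expression of polynomial size in the prices, using only the permitted operations.

By induction, each $f_n\ge0$, and the fractions belonging to one order sum to at most 1. Call an order *filled* if $r_n=1$ on some day assigned to it. The fractions of a filled order sum to exactly 1. The set $E$ of filled orders is c.e., because the prices are computable rationals.

**Lemma 5.1.2** (Buying). Suppose each order has a single sentence $\phi_o$, and $\sum_oa_op_o<\infty$. Then the buyer fills every order with $\mathbb P_\infty(\phi_o)<p_o$, and
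$$\sup_{\mathbb W\in\mathcal{PC}(\Gamma)}\ \sum_{o\in E}a_o\mathbb W(\phi_o)<\infty.$$

*Proof.* If $\mathbb P_\infty(\phi_o)<p_o$, then $r_n=1$ on all sufficiently late days assigned to $o$.

The buyer trades on $o$ only at prices below $2p_o$, so it spends at most $S:=2\sum_oa_op_o$. Its worth is at least $-S$ in every world. It does not exploit the market, so its plausible worths have some upper bound $S'$.

A world $\mathbb W\in\mathcal{PC}(\Gamma)$ belongs to every $\mathcal{PC}(D_n)$. The shares held are therefore worth at most $S+S'$ in $\mathbb W$ on every day. Let $n\to\infty$. ∎

**Lemma 5.1.3** (Selling). Suppose there is a constant $L$ with $\sum_oa_o\max_s\mathbb W(\phi_{o,s})\le L$ for every world $\mathbb W$. Then the seller fills every order with $\sup_s\mathbb P_\infty(\phi_{o,s})>p_o$, and
$$\sum_{o\in E}a_op_o<\infty.$$

*Proof.* If $\mathbb P_\infty(\phi_{o,s})>p_o$, then $r_n=1$ on all sufficiently late days assigned to that tuple.

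In every world the seller owes at most $L$, so its worth is at least its income minus $L$. It trades on $o$ only at prices above $p_o/2$, so its total income is at least $\frac12\sum_{o\in E}a_op_o$. Each $\mathcal{PC}(D_n)$ is nonempty. If the sum diverged, the seller would exploit the market. ∎

### 5.2 The Buyer's Book

The buyer offers to spend about $2^{-K(\phi,k)}$ dollars on $\phi$ at the price $2^{-k}$. When $\phi$ is cheap, this money buys many shares. The bound on the buyer's holdings will turn those shares into a short description.

**Lemma 5.2.1** (Holdings). There are a constant $B$ and a lower semicomputable function $h(\phi,k)\ge0$, defined for sentences $\phi$ and $k\in\mathbb Z$, such that:

- (a) $\sum_{\phi,k}h(\phi,k)\mathbb W(\phi)\le1$ for every $\mathbb W\in\mathcal{PC}(\Gamma)$;
- (b) if $\mathbb P_\infty(\phi)<2^{-k}$, then $h(\phi,k)\ge2^{k-K(\phi,k)}/B$.

*Proof.* Take one order for each triple $(\phi,k,j)$ with integer $j\ge K(\phi,k)$. These triples form a c.e. set. Give the order the sentence $\phi$, size $2^{k-j}$, and limit $2^{-k}$. By Kraft's inequality, $\sum_oa_op_o\le2$.

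Let $B$ be a positive integer bounding the supremum in Lemma 5.1.2, and set
$$h(\phi,k):=\frac1B\sum_{j:\,(\phi,k,j)\in E}2^{k-j}.$$
Part (a) is immediate. For (b), take the term $j=K(\phi,k)$. ∎

If there are free bits, every infinite sequence $X$ is realized in some world of $\mathcal{PC}(\Gamma)$. Part (a) then gives
$$\sum_{\sigma\prec X}\ \sum_kh(\sigma,k)\le1\quad\text{for every }X.\tag{1}$$

### 5.3 The Seller's Book

The seller bets that the world will not supply a short description of a given object. Kraft's inequality bounds its liability in every world.

**Lemma 5.3.1** (Income). There is a constant $c$ such that for all $y$ and all $j,k\in\mathbb N$,
$$\mathbb P_\infty\{\mathbb W:K^{\mathbb W}(y,k)\le j\}>2^{-k}\quad\Longrightarrow\quad K(y,k)\le j+k+c.$$

*Proof.* Take one order $o$ for each triple $(y,k,j)$, with size $2^{-j}$ and limit $2^{-k}$.

Consider the condition that some program of length at most $j$ prints $(y,k)$ within $s$ steps with oracle $\mathbb W$. It depends on finitely many primes, and its truth table is computable. Let $\phi_{o,s}$ be a Boolean combination of primes with that truth table. As $s$ grows, these sentences define increasing sets of worlds with union $\{\mathbb W:K^{\mathbb W}(y,k)\le j\}$.

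For every world,
$$\sum_oa_o\max_s\mathbb W(\phi_{o,s})=\sum_{y,k}\ \sum_{j\ge K^{\mathbb W}(y,k)}2^{-j}\le2.$$
By Lemma 5.1.3, the lower semicomputable function
$$u(y,k):=\sum_{j:\,(y,k,j)\in E}2^{-j-k}$$
has finite sum.

Under the hypothesis of the lemma, some $\phi_{o,s}$ has limiting price above $2^{-k}$. Hence $(y,k,j)\in E$ and $u(y,k)\ge2^{-j-k}$. Apply the coding theorem. ∎

## 6 Proofs

### 6.1 Conservation and Exact Non-Dogmatism

*Proof of Theorem 4.1.1.* Choose an integer $c_0$, at least the constant of Lemma 5.3.1, such that always
$$K^{\mathbb W}(y,k)\le K^{\mathbb W}(y)+K(k)+c_0\quad\text{and}\quad K(y)\le K(y,k)+c_0.$$
Put $c=3c_0$. Every world in the set of the theorem satisfies
$$K^{\mathbb W}(y,k)\le j:=K(y)-k-2c_0-1.$$
If that set had measure above $2^{-k}$, then $j\ge0$, and Lemma 5.3.1 would give $K(y)\le j+k+2c_0=K(y)-1$. ∎

*Proof of Theorem 3.2.1.* Let $k$ be any integer with $\mathbb P_\infty(\Theta)<2^{-k}$. Some finite conjunction $\phi$ from $\Theta$ has $\mathbb P_\infty(\phi)<2^{-k}$.

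The function $(\psi,m)\mapsto h(\psi,m)\mathbb W(\psi)$ is lower semicomputable uniformly in $\mathbb W$. By Lemma 5.2.1(a), its sum is at most 1 when $\mathbb W\in\mathcal{PC}(\Gamma)$. The coding theorem and Lemma 5.2.1(b) show that every model $\mathbb W$ of $\Theta$ satisfies
$$K^{\mathbb W}(\phi,k)\le-\log h(\phi,k)+O(1)\le K(\phi,k)-k+O(1).$$
Taking $y=(\phi,k)$ gives $I(\Theta)\ge k-O(1)$, with a constant independent of $\Theta$ and $k$. If $\mathbb P_\infty(\Theta)=0$, then $k$ is arbitrary and $I(\Theta)=\infty$. Otherwise, $k=\lceil\ell(\Theta)\rceil-1$ gives the lower bound.

For the upper bound, suppose $\mathbb P_\infty(\Theta)>0$ and put $k=\lfloor\ell(\Theta)\rfloor+1$. The models of $\Theta$ have measure above $2^{-k}$. For each $y$, one of them therefore lies outside the set in Theorem 4.1.1. Hence $I(\Theta)\le k+K(k)+O(1)$. ∎

### 6.2 Relativized Non-Dogmatism

*Proof of Theorem 4.2.1.* We use lowness for $K$ in place of condition 1.

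**1 ⇒ 2.** Let $\Theta$ be consistent and c.e. in $A$, and put
$$u(y):=\min_{\mathbb W\in\mathcal{PC}(\Gamma\cup\Theta)}2^{-K^{\mathbb W}(y)}.$$
Kraft's inequality in any one model gives $\sum_yu(y)\le1$.

By compactness, $u(y)\ge2^{-j}$ holds exactly when there are a finite $F\subseteq\Gamma\cup\Theta$ and a time $s$ with the following property: in every world satisfying $F$, some program of length at most $j$ prints $y$ within $s$ steps. Given $F$ and $s$, this can be checked by a truth table. So $u$ is lower semicomputable in $A$, and
$$K(y)\le K^A(y)+O(1)\le-\log u(y)+O(1).$$
This says that $I(\Theta)<\infty$. Apply Theorem 3.2.1.

**1 ⇒ 4.** There is a probability measure $\nu$ on infinite sequences with $\nu(\sigma)\ge M^A(\sigma)$ for all $\sigma$. To obtain it, work down from the root and pass any surplus mass to the left child. Integrating (1) against $\nu$ gives
$$\sum_{\sigma,k}h(\sigma,k)M^A(\sigma)\le1.$$
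The summands are lower semicomputable in $A$. By the coding theorem and lowness for $K$, there is a constant $C'$ with
$$h(\sigma,k)M^A(\sigma)\le C'2^{-K(\sigma,k)}.$$
Together with Lemma 5.2.1(b), this shows that $M^A(\sigma)\le BC'2^{-k}$ whenever $\mathbb P_\infty(\sigma)<2^{-k}$. Taking the infimum of these bounds gives $M^A(\sigma)\le2BC'\,\mathbb P_\infty(\sigma)$.

**2 ⇒ 5 and 4 ⇒ 5.** For the first, use the theory $\{A_{\le n}:n\in\mathbb N\}$. For the second, use $\inf_nM^A(A_{\le n})>0$.

**5 ⇒ 6.** A world whose free bits spell $A$ computes $A$.

**6 ⇒ 1.** There are countably many oracle machines. So one of them computes $A$ on a Borel set $S$ of worlds of measure above $2^{-k}$, for some $k$. Uniformly for $\mathbb W\in S$, we have $K^{\mathbb W}(y)\le K^A(y)+O(1)$. For each $y$, Theorem 4.1.1 supplies $\mathbb W\in S$ with $K(y)\le K^{\mathbb W}(y)+k+K(k)+c$. Since $k$ is fixed, $A$ is low for $K$.

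**1 ⇒ 3.** Condition 3 with the empty oracle is the Occam bound of Garrabrant et al. (2016, Theorem 4.6.4). Lowness for $K$ lets us replace $K$ by $K^A$.

**3 ⇒ 1.** Let $\langle y,k\rangle\in\mathbb N$ be a computable pairing. Given $y$ and an integer $d\ge1$, put $k=K^A(y)+d$ and $\sigma=0^{\langle y,k\rangle}1$. A shortest $A$-program for $y$, together with $d$, determines $\sigma$. Thus
$$K^A(\sigma)\le K^A(y)+2\log d+O(1).$$
Fix $d$ large enough that condition 3 gives $\mathbb P_\infty(\sigma)>2^{-k}$ for every $y$.

A world satisfying $\sigma$ recovers $(y,k)$ from the position of its first true free bit. So $K^{\mathbb W}(y,k)=O(1)$ in those worlds. Lemma 5.3.1 now gives $K(y)\le k+O(1)=K^A(y)+O(1)$. ∎

### 6.3 Halting and Complete Theories

*Proof of Corollary 4.3.1.* The theory $\Theta_q$ is true in the standard model and computable from $H_q$. If $H_q$ is $K$-trivial, apply $1\Rightarrow2$.

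Conversely, $\mathsf{PA}$ proves every true halting statement. A model of $\Theta_q$ therefore satisfies “$q$ halts on $y$” exactly when $y\in H_q$, and so it computes $H_q$. Apply $6\Rightarrow1$. ∎

*Proof of Corollary 4.3.2.* Apply the same two implications with $A=\mathbb W$, using the theory of all sentences true in $\mathbb W$.

By Scott's basis theorem, a completion of $\mathsf{PA}$ computes a member of every nonempty $\Pi^0_1$ class of bit sequences. In particular it computes a Martin-Löf random $X$. Then $K^{\mathbb W}(X_{\le n})=O(\log n)$, while $K(X_{\le n})\ge n-O(1)$. So $\mathbb W$ is not low for $K$. ∎

### 6.4 Sharp Domination

*Proof of Theorem 4.4.2.* The implication $2\Rightarrow3$ follows from $M(\Omega_{\le n})=O(2^{-n})$. The implication $3\Rightarrow1$ follows from Theorem 4.4.1, proved below.

Assume condition 1. Since $g$ is nondecreasing, Cauchy condensation gives $\sum_m2^m/g(2^m)<\infty$. Give weight $1/g(2^m)$ to each pair $(m,k)$ with $m\ge0$ and $1\le k\le2^{m+1}$. The total weight is finite, so these pairs satisfy
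$$K(m,k)\le\log g(2^m)+O(1).$$

We claim that every string $\tau$ of length $2^{m+1}$ satisfies
$$\mathbb P_\infty(\tau)=O\bigl(g(2^m)M(\tau)\bigr).\tag{2}$$
This is immediate if $\mathbb P_\infty(\tau)\le2^{-|\tau|}$. Otherwise, choose the integer $k$ with $2^{-k}<\mathbb P_\infty(\tau)\le2^{1-k}$. Then $1\le k\le|\tau|$.

Given $m$, a world satisfying $\tau$ can read $\tau$ from its free bits. All such worlds therefore have $K^{\mathbb W}(\tau,k)\le\log g(2^m)+O(1)$. By Lemma 5.3.1,
$$K(\tau)\le k+\log g(2^m)+O(1).$$
Since $2^{-K(\tau)}=O(M(\tau))$, this proves (2).

Finally, let $2^m\le|\sigma|<2^{m+1}$, and sum (2) over the extensions $\tau$ of $\sigma$ of length $2^{m+1}$. The left sides sum to $\mathbb P_\infty(\sigma)$. Also $\sum_\tau M(\tau)\le M(\sigma)$ and $g(2^m)\le g(|\sigma|)$. The empty string affects only the constant. ∎

### 6.5 Compression of Left-C.E. Sequences

The idea is to bid for prefixes of $A$ at well above their fair-coin price. By (1), the market cannot accept too many bids along one path, so it must eventually refuse one. The difficulty is that our approximation to $A$ moves to the right, and money spent on the strings it leaves behind is lost.

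We reduce this loss by reusing the abandoned shares. If many shares lie along a path through $\sigma0$, then a small further bid on $\sigma$ is enough to reach our target. That bid remains useful when $A$ moves from $\sigma0$ to $\sigma1$.

*Proof of Theorem 4.4.1.* We run one procedure for each $i\ge1$, all in parallel. They watch the approximation to $h$ and the enumeration of strings left of $A$. Together they increase a function $u(\sigma,k)$, initially zero. We describe procedure $i$.

**Parameters.** Let $R_n$ be the least power of two with $R_n\ge i\,g(n)$. Put $k(\sigma):=|\sigma|-\log R_{|\sigma|}$, so that
$$2^{-k(\sigma)}=R_{|\sigma|}2^{-|\sigma|}.$$
Since $\sum_n1/R_n$ diverges, we can compute $N$ with $\sum_{n=0}^N1/R_n\ge4i^3$.

Define positive rationals $Q_N,Q_{N-1},\ldots,Q_0$ as follows. Call level $n$ *direct* if $n=N$ or $Q_{n+1}\ge2R_n$, and in that case set $Q_n:=R_n$. Otherwise set
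$$\theta_n:=\frac{Q_{n+1}}{2R_n}\in(0,1),\qquad Q_n:=Q_{n+1}\Bigl(1-\frac{\theta_n}2\Bigr).$$
For $n<N$, both cases give
$$\frac1{Q_n}\ge\frac1{Q_{n+1}}+\frac1{4R_n}.$$
In the direct case this follows from $1/Q_{n+1}\le1/(2R_n)$. In the other case it follows from $1/(1-x)\ge1+x$. Summing over $n$ gives $Q_0\le i^{-3}$.

**Definition of the procedure.** For rational $t>0$, the routine $\mathtt{Bid}(\sigma,t)$ has *cost* $t\,2^{-k(\sigma)}$. It adds $i$ times its cost to $u(\sigma,k(\sigma))$ and waits. It *succeeds* on seeing $h(\sigma,k(\sigma))>t$, and it *fails* on seeing that $\sigma$ is left of $A$, whichever is seen first.

The routine $\mathtt{Sweep}(\sigma,t)$, with $n=|\sigma|$, acts as follows.

1. If level $n$ is direct, return the result of $\mathtt{Bid}(\sigma,t)$.
2. Otherwise, call $\mathtt{Sweep}(\sigma0,(1-\theta_n)t)$.
3. If that call succeeds, return the result of $\mathtt{Bid}(\sigma,\theta_nt)$.
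4. If it fails, return the result of $\mathtt{Sweep}(\sigma1,t)$.

Procedure $i$ calls $\mathtt{Sweep}$ on the empty string with $t=1$.

**The cost is small.** We claim that the bids made within $\mathtt{Sweep}(\sigma,t)$ cost at most $Q_nt2^{-n}$ in total, whether or not the call returns. This is clear at direct levels. At other levels we use downward induction. Step 2 costs at most $Q_{n+1}(1-\theta_n)t2^{-n-1}$. Step 3 costs
$$\theta_ntR_n2^{-n}=Q_{n+1}t2^{-n-1},$$
and step 4 costs at most the same amount. At most one of steps 3 and 4 is executed. The total is therefore at most
$$Q_{n+1}(2-\theta_n)t2^{-n-1}=Q_nt2^{-n}.$$

Procedure $i$ thus adds at most $iQ_0\le i^{-2}$ to $u$. So $u$ is lower semicomputable with finite sum. By the coding theorem, there is $\varepsilon>0$, independent of $i$, with
$$2^{-K(\sigma,k)}\ge\varepsilon\,u(\sigma,k).\tag{3}$$

**Some bid waits forever.** The following three facts hold by induction on the calls.

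- If $\mathtt{Sweep}(\sigma,t)$ succeeds, then some $\tau\succeq\sigma$ has $\sum_{\sigma\preceq\rho\preceq\tau}h(\rho,k(\rho))>t$. In step 3, the two contributions exceed $(1-\theta_n)t$ and $\theta_nt$.
- If $\mathtt{Sweep}(\sigma,t)$ fails, then $\sigma$ is left of $A$. For step 4, note that if $\sigma1$ is left of $A$, so is $\sigma$.
- No routine is called on a string right of $A$. If $\sigma$ is not right of $A$, neither is $\sigma0$. The string $\sigma1$ is used only when $\sigma0$ is left of $A$.

The initial call cannot succeed, by (1). It cannot fail, because the empty string is not left of $A$. The recursion has finite depth, so some $\mathtt{Bid}(\sigma,t)$ waits forever. Its string is neither left nor right of $A$. Hence
$$\sigma\prec A\qquad\text{and}\qquad h(\sigma,k(\sigma))\le t.$$

**That prefix is expensive.** Let $i>B/\varepsilon$, and write $k=k(\sigma)$. If $\mathbb P_\infty(\sigma)<2^{-k}$, then Lemma 5.2.1(b) and (3) would give
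$$h(\sigma,k)\ge\frac{2^k\varepsilon\,u(\sigma,k)}B\ge\frac{\varepsilon\,i\,t}B>t,$$
a contradiction. Therefore
$$\mathbb P_\infty(\sigma)\ge2^{-k}\ge i\,g(|\sigma|)\,2^{-|\sigma|}.$$
Such a prefix of $A$ exists for every sufficiently large $i$, which proves the theorem. ∎

### 6.6 Necessity of the Error Term

*Proof of Proposition 3.2.2.* Let $N=2^r$. For $|\tau|\le N$, put
$$v(\tau):=\sum_{\sigma\succeq\tau,\ |\sigma|=N}2^{-K(\sigma)}.$$
Start with $\tau$ empty. Whenever we see $v(\tau a)>1/N$ for a bit $a$, extend $\tau$ by the other bit. Each step discards more than $1/N$ from a total weight of at most 1, so there are fewer than $N$ steps. The final string $\tau_r$ has $v(\tau_r)\le2/N$.

The prefixes of $0^r1\tau_r$ can be enumerated uniformly in $r$. Mixing over $r$ with weights $1/(2r^2)$ gives a lower semicomputable semimeasure. By Theorem 4.2.1(4) with a computable oracle, there is $\varepsilon>0$ such that $\mathbb P_\infty(0^r1\tau_r)\ge\varepsilon/r^2$ for all $r$. Comparing sums over the extensions of $\tau_r$, we find $\sigma$ of length $N$ with
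$$\mathbb P_\infty(0^r1\sigma)\ge\frac{\varepsilon N}{2r^2}\,2^{-K(\sigma)}.$$

Let $\Theta_r=\{0^r1\sigma\}$. Then $\ell(\Theta_r)\le K(\sigma)-r+2\log r+O(1)$, which is $O(2^r)$. Every model of $\Theta_r$ can read $r$ and then $\sigma$ from its free bits. Hence $I(\Theta_r)\ge K(\sigma)-O(1)$. ∎

## 7 Discussion

### 7.1 Analysis

The criterion constrains two quantities, and each yields a code. A buyer with finite money has bounded holdings in every consistent world, and those holdings form a code that can be read with the world as an oracle. A seller with bounded liability has finite income, and that income forms a code that needs no oracle. Prices convert between shares and money, so they measure the difference between $K^{\mathbb W}$ and $K$.

The traders use only limit orders. Allowing faster or more numerous traders leaves all our theorems in force, as long as the market remains computable. No such strengthening of the criterion can make an additional theory possible in the limit.

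### 7.2 Finite Times

Our results concern limiting beliefs. The noncomputable sequences of Theorem 4.2.1 cannot be learned on a computable schedule.

**Proposition 7.2.1** (No Deadline). Fix free bits. Suppose $f$ is computable, $\varepsilon>0$, and $\mathbb P_n(A_{\le m})\ge\varepsilon$ for all $m$ and all $n\ge f(m)$. Then $A$ is computable.

*Proof.* We may take $\varepsilon$ rational. Given $m$, search for $n\ge f(m)$ with $\sum_{|\sigma|=m}\mathbb P_n(\sigma)\le2$. Limit coherence ensures that the search ends. Keep the strings of length $m$ priced at least $\varepsilon$ on that day. There are at most $2/\varepsilon$ of them, and they include $A_{\le m}$.

The strings all of whose prefixes are kept form a computable tree with finitely many infinite paths. Each path is isolated and hence computable. ∎

### 7.3 Open Questions

Call $X$ *random to the inductor* if $\mathbb P_\infty(X_{\le n})=O(2^{-n})$. Domination shows that such sequences are Martin-Löf random. Since $\mathbb P_\infty$ is limit-computable, they include every sequence that is random relative to the halting problem. Theorem 4.4.1 excludes $\Omega$. We do not know whether this class coincides with an established randomness notion.

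Theorem 4.4.2 measures the cumulative advantage of $\mathbb P_\infty$ on $\Omega$, but it does not describe individual predictions. Does the conditional probability of the next digit tend to $1/2$?
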